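# Fundamental Limits of Secure Content Identification with Arbitrary Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content owner gives hash values to a search provider, who must recognize noisy copies of the content but should be unable to reconstruct it with distortion below a prescribed level. Tunç, Altuğ, Kozat and Mıhçak found the capacity of this system when content and hashes are generated letter by letter. For finite alphabets and known memoryless channels, we determine the capacity over all joint distributions of content and hashes. The answer is a single-letter formula, and it allows the provider both noncausal and strictly causal side information. For i.i.d. content and randomized hashing with a public seed, we also determine the capacity at every hash length. Below capacity, identification is exponentially reliable and the content resists an exponentially long list of reconstructions. Above capacity, every code of length $n$ admits a list of $n$ reconstructions such that only with exponentially small probability does identification succeed while the whole list fails. The earlier formula is the special case in which past content letters are disclosed, and in general it can be zero when the capacity is positive. Without side information, we show that codes which are memoryless over blocks of $k$ letters fall short of capacity by $\kappa/k+o(1/k)$, and we characterize $\kappa$. We evaluate the results for the binary symmetric channel.

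## I. Introduction

Owners of video and audio often delegate the search for unauthorized copies to another party. That party needs enough information to match a degraded upload to the correct item, but the owner does not want to hand over the items themselves. The owner therefore supplies hash values. The basic question is how many items can be told apart when the hashes must not permit an accurate reconstruction.

Altuğ *et al.* [1] modeled this as communication with asymmetric codebooks: the items form the encoder's codebook, the hashes form the decoder's, and the upload is the output of a channel $p(y|x)$. Tunç *et al.* [2] added the requirement that every estimate of an item from its hash have expected distortion at least $\alpha$. Their main theorem gives the capacity

$$
C_1(\alpha)=\max\Big\{I(U;Y):\ p(u,x)\ \text{such that}\ \min_\phi \mathrm E\,d(\phi(U),X)\ge\alpha\Big\}, \tag{1}
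$$

under the assumption that the pairs of content and hash letters are i.i.d. In [2] the hash alphabet is given. We maximize over it as well, which can only increase (1).

The i.i.d. assumption matters, as an example of Schieler and Cuff [3] shows. Let the content be fair bits, and let the hash be either the content or its complement according to a fair coin. Every estimate has expected Hamming distortion $1/2$, where (1) is zero. Yet the decoder has only two candidates to test per item and loses no rate. This protection is fragile, because one leaked content bit destroys it. A satisfactory theory must therefore allow general hashes and must also account for what else the provider sees.

We do both. The provider may observe a noisy version $Z^n$ of the item and, before estimating letter $i$, the past $T^{i-1}$ of a second noisy version. With no restriction on the joint distribution of the codebooks, we prove that the capacity is

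$$
C(\alpha)=\max\Big\{I(U,V;Y)-I(V;Z,T|U):\ p(u,v,x)\ \text{such that}\ \min_\phi \mathrm E\,d(\phi(U,Z),X)\ge\alpha\Big\}. \tag{2}
$$

For a given i.i.d. content source, a limit on the hash length adds one single-letter constraint. The direct part holds against exponentially long lists of estimates, and the converse is exponentially strong against lists of length $n$. When $Z$ is absent, (2) equals (1) for all distortion measures and levels exactly when $T$ is less noisy than $Y$. When both $Z$ and $T$ are absent, which is the security criterion of [2], we also find the exact $1/k$ term by which the $k$-letter version of (1) falls short of (2).

Identification capacity without a security constraint is due to Willems *et al.* [4]. Tuncel [5] found its tradeoff with storage, and Zhou *et al.* [6] proved an exponential strong converse. The closest identification result with an informed adversary is that of Kittichokechai and Caire [7]. They measure privacy by mutual information, and our storage constraint has the same form as theirs. Under their criterion one auxiliary variable suffices unless a key is generated, whereas under the distortion criterion the second one can strictly increase the rate.

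Distortion-based secrecy has been studied extensively for cipher systems. Schieler and Cuff showed that it is almost free against an adversary without side information [8], and Corollary 3.1(a) below is the counterpart of that fact. A related effect occurs in data disclosure [9]. We take causal disclosure from [10] and list attacks from [3]. Song, Cuff and Poor [11] treat lossy source coding when the eavesdropper has side information. Our division into an exposed layer $U$ and a protected layer $V$ follows theirs. Their bounds do not meet for general side information, while for identification we obtain matching bounds for every memoryless side channel. Other borrowed tools are credited where they are used.

Section II defines the problem. Section III states the capacity theorem and proves its direct and converse parts. Section IV treats block-memoryless codes, Section V treats binary alphabets, and Section VI concludes.

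## II. Notation and Problem Setup

### A. Notation

Alphabets are finite and logarithms are to base 2. We write $[m]=\{1,\dots,m\}$, $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. The binary entropy function is $h$, and $\|\cdot\|$ is total variation distance, that is, half the $\ell_1$ distance.

The distortion function is $d:\hat{\mathcal X}\times\mathcal X\to[0,1]$, which covers every bounded distortion after scaling. The Bayes risks are

$$
\rho(P)=\min_{\hat x}\sum_xP(x)d(\hat x,x),\qquad \rho(X|U)=\min_\phi \mathrm E\,d(\phi(U),X).
$$

The function $\rho(P)$ is concave and 1-Lipschitz in total variation. We write $I(P)$ for $I(X;Y)$ when $X\sim P$ is sent through $p(y|x)$.

### B. Codes, Attacks and Achievable Rates

Fix a memoryless channel $p(y,z,t|x)$, known to all parties, and put $O=(Z,T)$. Either $Z$ or $T$ may be constant.

**Definition 2.1.** A *code* of length $n$ and size $M$ consists of

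- an arbitrary joint distribution of codewords $X^n(1),\dots,X^n(M)\in\mathcal X^n$ and a finite-valued decoder codebook $S$;
- a decoding function $g$.

The message $W$ is uniform on $[M]$ and independent of both codebooks. The word $X^n=X^n(W)$ is sent through the channel, and the decision is $\hat W=g(S,Y^n)$. The error probability $P_e=\Pr(\hat W\ne W)$ is averaged over the codebooks.

In the following subclass the content is prescribed and each item is hashed separately.

**Definition 2.2.** Let $P$ be a p.m.f. on $\mathcal X$ and let $B\ge0$. In a *$(P,B)$-code* the codewords are independent with law $P^n$, and $S=(\Omega,S_1,\dots,S_M)$. The public seed $\Omega$ is independent of the codewords. The hash $S_w$ takes at most $2^{nB}$ values and is generated from $(w,\Omega,X^n(w))$ with independent private randomness.

**Definition 2.3.** An *attack* $\pi$ is a sequence of estimates $\hat X_i=\pi_i(S,W,Z^n,T^{i-1})$. Its distortion is the random variable

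$$
\Delta(\pi)=\frac1n\sum_{i=1}^nd(\hat X_i,X_i).
$$

**Definition 2.4.** A pair $(R,\alpha)$ is *achievable* if, for every $\delta>0$ and all large $n$, some code has

$$
M\ge2^{n(R-\delta)},\qquad P_e\le\delta,\qquad \min_\pi \mathrm E\Delta(\pi)\ge\alpha-\delta.
$$

The supremum of such $R$ is $C(\alpha)$. If the code is required to be a $(P,B+\delta)$-code, the supremum is $C_{P,B}(\alpha)$.

An attack that applies a fixed rule to each $Z_i$ attains expected distortion at most $\max_{p(x)}\rho(X|Z)$. We therefore always assume $0\le\alpha\le\max_{p(x)}\rho(X|Z)$. For $(P,B)$-codes we assume $0\le\alpha\le\rho(X|Z)$ with $X\sim P$.

**Remark 2.1.** The memoryless codes of [2] have $S=(U^n(w))_{w\in[M]}$, with all pairs $(U_i(w),X_i(w))$ i.i.d. Given $(U_i(W),Z_i)$, the letter $X_i$ is independent of the attacker's other observations. The best attack thus has expected distortion $\rho(X|U,Z)$. For constant $Z$ this is the security level used in [2], whatever $T$ may be.

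## III. General Asymmetric Codes Under Security Constraints: Capacity Results

### A. The Secure Capacity

**Definition 3.1.** Given a p.m.f. $p(u,v,x)$, let $(Y,O)$ be the channel output for input $X$, and set

$$
R_p=I(U,V;Y)-I(V;O|U),\qquad B_p=I(U,V;X)-I(V;O|U),\qquad \alpha_p=\rho(X|U,Z).
$$

The *information capacities* are

$$
C^{(I)}(\alpha)=\max\{R_p:\alpha_p\ge\alpha\},\qquad
C^{(I)}_{P,B}(\alpha)=\max\{R_p:\alpha_p\ge\alpha,\ p_X=P,\ B_p\le B\}.
$$

Constant $U$ and $V$ show that the feasible sets are nonempty. The maxima exist by the following proposition, which is proved in Appendix A.

**Proposition 3.1.** The set of all vectors $(p_X,R_p,B_p,\alpha_p)$ is compact. Each of them is attained with $|\mathcal U|\le|\mathcal X|+3$ and $|\mathcal V|\le|\mathcal X|+2$.

**Theorem 3.1 (Secure coding theorem for general asymmetric codebooks).** For every finite memoryless channel $p(y,z,t|x)$, every distortion function $d$, and all $P$, $B$ and $\alpha$ as above,

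$$
C(\alpha)=C^{(I)}(\alpha),\qquad C_{P,B}(\alpha)=C^{(I)}_{P,B}(\alpha).
$$

The theorem follows from the stronger Theorems 3.2 and 3.3 below. We first compare it with (1). Recall that $O$ is *less noisy* than $Y$ if $I(V;O)\ge I(V;Y)$ for every $p(v,x)$.

**Corollary 3.1.**

(a) If $Z$ and $T$ are constant, then $C(\alpha)=\max\{I(P):\rho(P)\ge\alpha\}$.

(b) If $O$ is less noisy than $Y$, then $C(\alpha)=\max\{I(U;Y):\rho(X|U,Z)\ge\alpha\}$. In particular, if $Z$ is constant and $T=X$ or $T=Y$, then (1) is the capacity over all codes.

(c) If $Z$ is constant and $T$ is not less noisy than $Y$, then there are $d$ and $\alpha$ with $C_1(\alpha)=0<C(\alpha)$.

*Proof.* In (a), $R_p\le I(p_X)$ and $\alpha_p\le\rho(p_X)$, with equality for constant $U$ and $V=X$.

In (b), $R_p=I(U;Y)+I(V;Y|U)-I(V;O|U)\le I(U;Y)$, with equality for constant $V$.

For (c), choose $p(v,x)$ with $I(V;Y)>I(V;T)$. By continuity we may assume that its marginal $P$ has $b=\min_xP(x)>0$. Take $\hat{\mathcal X}=\mathcal X$, $d(\hat x,x)=1-b\,\mathbf 1\{\hat x=x\}/P(x)$ and $\alpha=1-b$. Then

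$$
\rho(P')=1-b\max_x\frac{P'(x)}{P(x)}\le\alpha,
$$

with equality only for $P'=P$. Hence $\rho(X|U)\ge\alpha$ forces $U$ to be independent of $X$, and $C_1(\alpha)=0$. Constant $U$ and the chosen $V$ give $C(\alpha)>0$. ∎

The proof of the theorem uses three lemmas. The first contains standard forms of privacy amplification [12] and of the classical convex-split lemma [13].

**Lemma 3.1.** Let $\tau>0$ and let $N$ be a positive integer.

(a) Let $F:\mathcal V\to[N]$ be a uniformly random map and let $K$ be uniform on $[N]$, with $F$, $K$ and $(V,L)$ independent. Then

$$
\|p_{F,F(V),L}-p_{F,K,L}\|\le\Pr\big(p(V|L)>\tau\big)+\tfrac12\sqrt{N\tau}.
$$

(b) Let $(X,A)$ be a pair of random variables and let $q$ be a p.m.f. with $p_A\ll q$. Form a list $\Omega$ of length $N$ by placing $A$ at a uniformly random position and filling the other positions independently from $q$. Then

$$
\|p_{X,\Omega}-p_X\times q^N\|\le\Pr\big(p(A|X)>\tau q(A)\big)+\tfrac12\sqrt{\tau/N}.
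$$

*Proof.* The two distances equal

$$
\tfrac12\mathrm E\Big|N\sum_vp(v|L)\mathbf 1\{F(v)=K\}-1\Big|
\quad\text{and}\quad
\tfrac12\mathrm E\Big|\frac1N\sum_{j=1}^N\frac{p(A_j|X)}{q(A_j)}-1\Big|,
$$

where the $A_j$ are i.i.d. with law $q$ and independent of $X$. Given $(L,K)$, respectively $X$, each sum has independent terms and mean 1. Separate the terms with $p(v|L)>\tau$, respectively $p(A_j|X)>\tau q(A_j)$. Their total expectation is the probability in the statement, so after centering they contribute at most that probability. The remaining terms have conditional variance at most $N\tau$, respectively $\tau/N$. The Cauchy–Schwarz inequality completes the proof. ∎

The first identity in the next lemma is the telescoping identity of entropy characterization [14, Ch. 15]. Neither statement needs a Markov condition.

**Lemma 3.2.** Let $(G,X^n,Y^n,O^n)$ have any joint law, and let $\iota$ be independent and uniform on $[n]$. Put $U=(\iota,G,O^{\iota-1})$, $V=Y_{\iota+1}^n$ and $(X,Y,O)=(X_\iota,Y_\iota,O_\iota)$. Then

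$$
H(Y^n|G)=n\big[H(Y|U,V)+I(V;O|U)\big], \tag{3}
$$

$$
H(X^n,Y^n,O^n|G)\le n\big[H(X|U,V)+H(Y,O|X)+I(V;O|U)\big]. \tag{4}
$$

*Proof.* For each $i$,

$$
H(O^i,Y_{i+1}^n|G)-H(O^{i-1},Y_i^n|G)=H(O_i|G,O^{i-1},Y_{i+1}^n)-H(Y_i|G,O^{i-1},Y_{i+1}^n).
$$

Summing gives $H(O^n|G)-H(Y^n|G)=n[H(O|U,V)-H(Y|U,V)]$. Since $H(O^n|G)=nH(O|U)$, this proves (3).

The chain rule gives $H(X^n,O^n|G,Y^n)\le nH(X,O|U,V,Y)$. Add (3) and use $H(X,Y,O|U,V)\le H(X|U,V)+H(Y,O|X)$ to obtain (4). ∎

**Lemma 3.3** ([15, Lemma 2])**.** If two laws of $(A,L)$ are within total variation distance $\epsilon\le1$, their values of $H(A|L)$ differ by at most $2\epsilon\log|\mathcal A|+(1+\epsilon)h(\epsilon/(1+\epsilon))$. The bound does not depend on the alphabet of $L$.

### B. Achievability

**Theorem 3.2 (Achievability).** Fix $p(u,v,x)$ with marginal $P$, and fix $\delta\in(0,1/2)$. There is $c>0$ such that, for all large $n$, some $(P,B_p+4\delta)$-code has $M\ge2^{n(R_p-7\delta)}$, $P_e\le2^{-cn}$, and

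$$
\Pr\Big(\min_{\pi\in\Pi}\Delta(\pi)\le\alpha_p-3\delta\Big)\le2^{-cn} \tag{5}
$$

for every family $\Pi$ of at most $2^{cn}$ attacks.

*Proof.* Call a quantity *negligible* if it decays exponentially in $n$. We first construct a long hash, then prove it secure, and finally compress it.

*Step 1: a long hash.* Append an independent fair bit to $V$. This leaves $R_p$, $B_p$ and $\alpha_p$ unchanged and ensures $H(V|U,O)\ge1$. Let the tuples $(U_i,V_i,X_i,Y_i,O_i)$ be i.i.d. Put

$$
N=\big\lceil2^{n(H(V|U,O)-2\delta)}\big\rceil,\qquad A=(U^n,F,F(V^n)),\qquad q(u^n,f,b)=\frac{p(u^n)p(f)}N,
$$

where $F:\mathcal V^n\to[N]$ is an independent uniformly random map.

Let $L$ stand for $X$, for $Y$, or for a constant. Then

$$
\frac{p(A|L^n)}{q(A)}=\frac{p(U^n|L^n)}{p(U^n)}\Big[Np(V^n|U^n,L^n)+\Xi\Big],
$$

where

$$
\Xi=N\sum_{v^n\ne V^n}p(v^n|U^n,L^n)\mathbf 1\{F(v^n)=F(V^n)\}
$$

has mean at most 1. By the inequalities of Markov and Hoeffding, the following hold outside an event of negligible probability:

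- $\Xi\le2^{n\delta}$;
- $\frac1n\log[p(U^n|L^n)/p(U^n)]$ is within $\delta$ of $I(U;L)$;
- $\frac1n\log[Np(V^n|U^n,L^n)]$ is within $\delta$ of $I(V;L|U)-I(V;O|U)-2\delta$.

Since $I(V;X|U)\ge I(V;O|U)$, the three choices of $L$ give

$$
\frac{p(A|X^n)}{q(A)}\le2^{n(B_p+2\delta)+1},\qquad
\frac{p(A|Y^n)}{q(A)}\ge2^{n(R_p-4\delta)},\qquad
\frac{p(A)}{q(A)}\le2^{n\delta+1}, \tag{6}
$$

except with negligible probability.

*Step 2: security.* The distortion of an attack can be measured on a sparse random sample of the content. We show that the bin index is nearly independent of this sample and the attacker's other observations taken together.

Choose $\theta\in(0,1]$ with $\theta\log|\mathcal X|\le\delta$. Let $\Theta_i$ be i.i.d. Bernoulli($\theta$), independent of everything else. Let $\tilde X_i=X_i$ if $\Theta_i=1$, and let $\tilde X_i$ be an erasure otherwise. Then

$$
H(V|U,O,\tilde X)=H(V|U,O)-\theta I(V;X|U,O)\ge H(V|U,O)-\delta.
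$$

Apply Lemma 3.1(a) to $V^n$, with side information $(U^n,O^n,\tilde X^n)$ and $\tau=2^{-n(H(V|U,O)-3\delta/2)}$. It shows that the law of $(A,O^n,\tilde X^n)$ changes by a negligible amount $\zeta_n$ when $F(V^n)$ is replaced by an independent uniform index. Call the system with this replacement the *ideal* system.

For an attack based on $(A,Z^n,T^{i-1})$, define

$$
\tilde\Delta(\pi)=\frac1{n\theta}\sum_i\Theta_i\,d(\hat X_i,X_i).
$$

This is a function of $(A,O^n,\tilde X^n)$. In the actual system, condition on everything except $\Theta^n$. Hoeffding's inequality gives

$$
\Pr\big(\tilde\Delta(\pi)\ge\Delta(\pi)+\delta\big)\le e^{-2n\theta^2\delta^2}.
$$

In the ideal system, condition on $(A,Z^n,X^{i-1},T^{i-1},\Theta^{i-1})$. Then $\hat X_i$ is fixed, $X_i$ has law $p(\cdot|U_i,Z_i)$, and $\Theta_i$ is independent of $X_i$. The conditional mean of $\Theta_id(\hat X_i,X_i)$ is therefore at least $\theta r_i$, where $r_i=\rho(p(\cdot|U_i,Z_i))$. By the Azuma–Hoeffding inequality,

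$$
\Pr{}_{\rm ideal}\Big(\tilde\Delta(\pi)\le\frac1n\sum_ir_i-\delta\Big)\le e^{-2n\theta^2\delta^2}.
$$

The $r_i$ are i.i.d. in $[0,1]$ with mean $\alpha_p$. Transfer the single event $\{\min_{\pi\in\Pi}\tilde\Delta(\pi)\le\alpha_p-2\delta\}$ between the two systems and apply union bounds. In the actual system we obtain

$$
\Pr\Big(\min_{\pi\in\Pi}\Delta(\pi)\le\alpha_p-3\delta\Big)\le2|\Pi|e^{-2n\theta^2\delta^2}+e^{-2n\delta^2}+\zeta_n. \tag{7}
$$

The bound depends on $\Pi$ only through its size. It therefore remains valid when the attacks also use independent randomness.

*Step 3: compression.* Note that $B_p\ge0$, and put $N'=\lceil2^{n(B_p+3\delta)}\rceil$. Place $A$ in a list of length $N'$ as in Lemma 3.1(b), and call the resulting law the *planted* law.

Construct the code independently for each $w\in[M]$, where $M=\lceil2^{n(R_p-7\delta)}\rceil$. Draw a list $\Omega_w\sim q^{N'}$ independently of $X^n(w)\sim P^n$. Draw $S_w\in[N']$ from the planted conditional law of the position of $A$ given the content and the list, using any rule where that law is undefined. Let $A_w$ be entry $S_w$ of $\Omega_w$. With $\Omega=(\Omega_w)_w$, this is a $(P,B_p+4\delta)$-code for large $n$.

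Condition on $W=w$. By Lemma 3.1(b) and the first bound in (6), the law of $(X^n,\Omega_w)$ is negligibly far from the planted law. The same holds for $(X^n,\Omega_w,S_w,Y^n,O^n)$, because the added variables are generated by the same kernels. Under the planted law, the whole decoder codebook is a function of $A$ and independent randomness. Hence (7) proves (5) for small enough $c$.

*Step 4: decoding.* The decoder outputs the unique $w$, if there is one, for which

$$
p(A_w|Y^n)>2^{n(R_p-6\delta)}p(A_w),
$$

where the probabilities are those of Step 1. By the last two bounds in (6), the correct index fails this test with negligible probability. For a wrong index $w'$, the variable $A_{w'}$ is independent of $Y^n$, and $\mathrm E\,p(a|Y^n)=p(a)$ for every $a$. By Markov's inequality, $w'$ passes with probability at most $2^{-n(R_p-6\delta)}$. The sum over the $M-1$ wrong indices is at most $2^{-n\delta}$. ∎

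Applying (5) to single attacks and letting $\delta\downarrow0$ proves the direct part of Theorem 3.1.

### C. Converse

**Theorem 3.3 (Converse).** Let $R>C^{(I)}(\alpha)$. There are $\eta,c>0$ and $n_0$ such that every code with $M\ge2^{n(R-\eta)}$ has the following properties.

(a) If $n\ge n_0$ and $P_e\le\eta$, then some attack has $\mathrm E\Delta(\pi)\le\alpha-\eta$.

(b) For every $m\ge1$ there is a family $\Pi$ of at most $m$ attacks with

$$
\Pr\Big(\hat W=W,\ \min_{\pi\in\Pi}\Delta(\pi)\ge\alpha-\eta\Big)\le2^{-c\min\{m,n\}}.
$$

If $R>C^{(I)}_{P,B}(\alpha)$, the same conclusions hold for $(P,B+\eta)$-codes.

*Proof.* We first assume $p(y,o|x)=p(y|x)p(o|x)$, and remove this assumption at the end. Following the change-of-measure method of [16], we condition on an event of correct decoding. Here the attack is designed for the conditioned law as well.

**Lemma 3.4.** Assume $p(y,o|x)=p(y|x)p(o|x)$. There is a function $\epsilon(\gamma)$, depending only on the channel alphabets and tending to 0 as $\gamma\downarrow0$, with the following property. Take any code, any $\gamma\in(0,1)$, and any event $\mathcal E\subseteq\{\hat W=W\}$ with $\Pr(\mathcal E)\ge2^{-n\gamma}$. Then there are a p.m.f. $p(u,v,x)$ and an attack $\pi$ with

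$$
\tfrac1n\log M\le R_p+\epsilon(\gamma),\qquad \mathrm E[\Delta(\pi)|\mathcal E]\le\alpha_p+\epsilon(\gamma).
$$

For a $(P,B)$-code, also $B_p\le B+\epsilon(\gamma)$ and $\|p_X-P\|\le\epsilon(\gamma)$.

*Proof of the lemma.* Put $G=(S,W)$. Let $\mathbb P$ be the law of $(G,X^n,Y^n,O^n)$ and let $Q$ be its conditional law given $\mathcal E$. Then $Q\le2^{n\gamma}\mathbb P$ pointwise, so $D(Q\|\mathbb P)\le n\gamma$. Define $U,V,X,Y,O$ as in Lemma 3.2. Until $p(u,v,x)$ is introduced, all entropies are computed under $Q$.

*Rate.* Under $\mathbb P$, the message is uniform and independent of $S$. The divergence bound therefore gives $H(W|S)\ge\log M-n\gamma$. Under $Q$, the message is a function of $(S,Y^n)$. Using (3) and $H(Y^n)\le nH(Y)$, we get

$$
\log M-n\gamma\le I(W;Y^n|S)\le I(G;Y^n)\le n\big[I(U,V;Y)-I(V;O|U)\big]. \tag{8}
$$

*Hash length.* Consider a $(P,B)$-code. Let $q$ be the original law of $G$, modified by replacing $S_W$ with an independent uniform hash value. Then $\mathbb P_{GX^n}\le2^{nB}q\times P^n$, and so

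$$
nH(X)-H(X^n|G)\le D(Q_{GX^n}\|q\times P^n)\le n(B+\gamma). \tag{9}
$$

The chain rule for $D(Q\|\mathbb P)$ also gives

$$
H(Y^n,O^n|G,X^n)\ge-n\mathrm E_Q\log p(Y,O|X)-n\gamma\ge nH(Y,O|X)-n\gamma.
$$

Subtracting this from (4) bounds $H(X^n|G)$ from above. Together with (9), the bound yields

$$
I(U,V;X)-I(V;O|U)\le B+2\gamma. \tag{10}
$$

Moreover, $D(Q_X\|P)\le\frac1nD(Q_{X^n}\|P^n)\le\gamma$, so $\|Q_X-P\|\le\sqrt\gamma$ by Pinsker's inequality.

*Restoring the channel.* Expand $D(Q\|\mathbb P)$ in the order $(G,X^n,O^n),Y_n,\dots,Y_1$. Since the channel factorizes,

$$
\sum_{i=1}^n\Big[-H(Y_i|G,X^n,O^n,Y_{i+1}^n)-\mathrm E_Q\log p(Y_i|X_i)\Big]\le n\gamma.
$$

Reducing the conditioning to $(G,X_i,O^{i-1},Y_{i+1}^n)$ can only decrease each term. Hence

$$
D\big(Q_{UVXY}\,\|\,Q_{UVX}\,p_{Y|X}\big)\le\gamma.
$$

The order $(G,X^n,Y^n),O_1,\dots,O_n$ gives the same bound with $O$ in place of $Y$.

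Now take $p(u,v,x)=Q_{UVX}$ and extend it by the channel. By Pinsker's inequality, the laws of $(U,V,X,Y)$ under $p$ and $Q$ are within $\sqrt\gamma$ of each other, and so are the laws of $(U,V,X,O)$. Each single-letter entropy in (8) and (10) depends on only one of these two marginals. Lemma 3.3 therefore converts (8) and (10) into the stated bounds on $R_p$ and $B_p$.

*The attack.* Let $\phi(u,z)$ attain $\alpha_p$, and put $\hat X_i=\phi((i,G,O^{i-1}),Z_i)$. This is an attack in the sense of Definition 2.3, and

$$
\mathrm E[\Delta(\pi)|\mathcal E]=\mathrm E_Q\,d(\phi(U,Z),X)\le\alpha_p+\sqrt\gamma.
$$

This proves the lemma. ∎

We return to the theorem. By Proposition 3.1 there is $\eta\in(0,1/2)$ such that $R_p\ge R-2\eta$ implies $\alpha_p\le\alpha-3\eta$. In the case of prescribed $P$ and $B$, this implication holds among all $p$ with $B_p\le B+2\eta$ and $\|p_X-P\|\le\eta$. Indeed, otherwise a limit point as $\eta\downarrow0$ would be feasible with $R_p\ge R$.

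Choose $\gamma$ with $\epsilon(\gamma)\le\eta$. By Lemma 3.4, every event $\mathcal E\subseteq\{\hat W=W\}$ of probability at least $2^{-n\gamma}$ admits an attack with

$$
\mathrm E[\Delta(\pi)|\mathcal E]\le\alpha-2\eta. \tag{11}
$$

For (a), take $n_0=\lceil1/\gamma\rceil$ and $\mathcal E=\{\hat W=W\}$. Then $\mathrm E\Delta(\pi)\le\alpha-2\eta+P_e\le\alpha-\eta$.

For (b), note that (11) forces $2\eta\le\alpha\le1$. Markov's inequality then gives

$$
\Pr\big(\Delta(\pi)\ge\alpha-\eta\,\big|\,\mathcal E\big)\le\frac{\alpha-2\eta}{\alpha-\eta}\le1-\eta.
$$

We now cover the event of correct decoding greedily. Start with $\mathcal E_0=\{\hat W=W\}$. As long as $\Pr(\mathcal E_{j-1})\ge2^{-n\gamma}$, choose $\pi_j$ satisfying (11) for $\mathcal E_{j-1}$, and set

$$
\mathcal E_j=\mathcal E_{j-1}\cap\{\Delta(\pi_j)\ge\alpha-\eta\}.
$$

After at most $m$ steps, the remaining event has probability at most $\max\{2^{-n\gamma},(1-\eta)^m\}$. This proves (b) for a factorized channel.

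For a general channel, construct the attacks for the channel $p(y|x)p(o|x)$. Part (a) involves only the two marginal channels and carries over. Given $(G,X^n)$, let $b_1$ be the probability that $\hat W=W$, and let $b_2$ be the probability that $\min_{\pi\in\Pi}\Delta(\pi)\ge\alpha-\eta$. These also depend only on the marginal channels. The event in (b) has probability $\mathrm E[b_1b_2]$ under the factorized channel. Under the true channel its probability is at most

$$
\mathrm E\min\{b_1,b_2\}\le\sqrt{\mathrm E[b_1b_2]}.
$$

Halving $c$ completes the proof. ∎

Part (a) proves the converse part of Theorem 3.1.

**Remark 3.1.** The value $C_{P,B}(\alpha)$ does not increase if all $M$ items are hashed jointly into $nBM$ bits. In that case independence of the items gives $I(G;X^n)\le nB$ under $\mathbb P$. Take $q=\mathbb P_G$ and $\mathcal E=\{\hat W=W\}$. Revealing the indicator of $\mathcal E$ raises the average divergence by at most one bit, so (9) holds with right side $(nB+1)/(1-P_e)$. This suffices for the argument of part (a) as $P_e\to0$.

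## IV. Block-Memoryless Codes: The Exact Gap to Capacity

In this section $Z$ and $T$ are constant, so $C(\alpha)$ is given by Corollary 3.1(a). The theorem of [2], applied to blocks of $k$ letters, gives the capacity

$$
C_k(\alpha)=\frac1k\max\Big\{I(U;Y^k):\ p(u,x^k)\ \text{such that}\ \frac1k\sum_{i=1}^k\rho(X_i|U)\ge\alpha\Big\}.
$$

As in Appendix A, the alphabet of $U$ can be bounded. By compactness the maximum is attained and $C_k$ is left-continuous in $\alpha$.

**Definition 4.1.** For $a<\alpha$, let $\kappa(\alpha,a)$ be the infimum of $H(J|\Sigma)$ over finite-valued $(\Sigma,J,U,X)$ such that

$$
I(U;J|\Sigma)=0,\qquad I(U;Y|J,\Sigma)\ge C(\alpha),\qquad \rho(X|U,\Sigma)\ge a, \tag{12}
$$

where $Y$ is the channel output for $X$. Put $\kappa(\alpha)=\sup_{a<\alpha}\kappa(\alpha,a)$.

Here $J$ is a secret choice made once per block, like the coin in the introduction, and $\Sigma$ is a public choice. Appendix B shows that $\kappa(\alpha)$ is finite.

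**Theorem 4.1.** Let $Z$ and $T$ be constant. For every channel $p(y|x)$, every $d$, and $0\le\alpha\le\max_P\rho(P)$,

$$
0\le k\big(C(\alpha)-C_k(\alpha)\big)\le\kappa(\alpha)\quad\text{for all }k,\qquad
\lim_{k\to\infty}k\big(C(\alpha)-C_k(\alpha)\big)=\kappa(\alpha).
$$

*Proof. Upper bound.* Take variables satisfying (12). Draw $(\Sigma,J)$ once, then draw $k$ conditionally independent copies of $(U,X)$, and use $(\Sigma,U^k)$ as the hash. Given $\Sigma$, the sequence $U^k$ is independent of $J$. Thus $X_i$ has posterior $p(\cdot|\Sigma,U_i)$, and its risk is at least $a$. Also,

$$
I(\Sigma,U^k;Y^k)\ge I(U^k;Y^k|J,\Sigma)-H(J|\Sigma)\ge kC(\alpha)-H(J|\Sigma).
$$

Hence $C_k(a)\ge C(\alpha)-\kappa(\alpha)/k$. Let $a\uparrow\alpha$.

*Lower bound.* Let $(A,X^k)$ attain $C_k(\alpha)$, with $A$ the hash, and put $\ell_k=k(C(\alpha)-C_k(\alpha))$. The average marginal $\bar P$ of $X^k$ has $\rho(\bar P)\ge\alpha$ by concavity. So $I(X^k;Y^k)\le kI(\bar P)\le kC(\alpha)$, and

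$$
\ell_k\ge I(X^k;Y^k)-I(A;Y^k)=I(X^k;Y^k|A)\ge0. \tag{13}
$$

We will recover the variables of (12) from independent samples of the posterior. Fix $m$, and draw $X^k(1),\dots,X^k(m)$ independently from $p(x^k|A)$. Let $\Lambda^{(k)}$ be their joint type, which is a random p.m.f. on $\mathcal X^m$. Pass to a subsequence along which $\ell_k\to\ell=\liminf_k\ell_k$ and $\Lambda^{(k)}$ converges in distribution to some $\Lambda$. Write $\Lambda_j$ for the $j$th marginal of $\Lambda$. We establish three properties of $\Lambda$.

*Information.* Conditioning on the type $\hat P$ of $X^k$ gives

$$
kC_k(\alpha)\le I(X^k;Y^k)\le|\mathcal X|\log(k+1)+k\,\mathrm E\,I(\hat P).
$$

The upper bound shows that $C_k(\alpha)\to C(\alpha)$. Therefore

$$
\mathrm E\,I(\Lambda_j)\ge C(\alpha)\qquad\text{for every }j\in[m]. \tag{14}
$$

*Risk.* Let $\hat P_\xi$ be the empirical distribution of $\xi\in\mathcal X^m$. Given $A$, the $m$ letters at any position are i.i.d. Their empirical distribution is within expected distance $\sqrt{|\mathcal X|/m}$ of their common law. Average over positions, use the Lipschitz property of $\rho$, and pass to the limit:

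$$
\mathrm E\sum_\xi\Lambda(\xi)\rho(\hat P_\xi)\ge\alpha-\sqrt{|\mathcal X|/m}. \tag{15}
$$

*Entropy.* Write $\bar x$ for the channel row $p(\cdot|x)$. Choose $\beta\in(0,1)$ with $\sum_y\sqrt{p(y|x)p(y|x')}\le\beta$ whenever $\bar x\ne\bar x'$. Fix $\eta>0$ and put $\tau=\beta^{\eta k}$. Let $\theta=\theta(A,X^k)$ be the posterior probability of the words whose rows differ from those of $X^k$ in at most $\eta k$ positions.

We use a Hellinger bound of the kind in [17]. Put $s(y^k)=\sum_{x^k}p(x^k|A)\sqrt{p(y^k|x^k)}$. Then

$$
\begin{aligned}
I(X^k;Y^k|A)&\ge\mathrm E\log\frac{\sqrt{p(Y^k|X^k)}}{s(Y^k)}\\
&\ge-\mathrm E\log\sum_{y^k}\sqrt{p(y^k|X^k)}\,s(y^k)\ \ge\ -\mathrm E\log(\theta+\tau).
\end{aligned} \tag{16}
$$

The first inequality holds because $p(x^k|A)\sqrt{p(y^k|x^k)}/s(y^k)$ is a p.m.f. in $x^k$. The second is Jensen's inequality, and the third follows from the choice of $\beta$.

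Let $n_j^\eta(\Lambda)$ be the number of $j'\in[m]$ with $\Lambda(\bar\xi_j\ne\bar\xi_{j'})\le\eta$, and set

$$
f_\eta(\Lambda)=\frac1m\sum_{j=1}^m\log\frac m{n_j^\eta(\Lambda)}.
$$

Given $(A,X^k(j))$, the count $n_j^\eta(\Lambda^{(k)})-1$ is binomial with parameters $m-1$ and $\theta=\theta(A,X^k(j))$. The conditional mean of $m/n_j^\eta(\Lambda^{(k)})$ is therefore

$$
\frac{1-(1-\theta)^m}\theta\le\min\{m,1/\theta\}\le\frac{1+m\tau}{\theta+\tau}.
$$

Jensen's inequality, (16) and (13) give $\mathrm Ef_\eta(\Lambda^{(k)})\le\ell_k+\log(1+m\tau)$. The function $f_\eta$ is bounded and lower semicontinuous, and $\tau\to0$, so $\mathrm Ef_\eta(\Lambda)\le\ell$. Letting $\eta\downarrow0$, monotone convergence gives

$$
\mathrm Ef_0(\Lambda)\le\ell. \tag{17}
$$

*Construction of the variables.* Put $\Sigma=\Lambda$. Given $\Lambda$, draw $U=\xi\sim\Lambda$, draw $K$ independently and uniformly from $[m]$, and set $X=\xi_K$. Call two indices $j,j'$ equivalent if $\Lambda(\bar\xi_j\ne\bar\xi_{j'})=0$, and let $J$ be the class of $K$.

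Then $U$ and $J$ are independent given $\Sigma$, and $H(J|\Sigma)=\mathrm Ef_0(\Lambda)$. The row $\bar X$ is determined by $(\Sigma,U,J)$, so

$$
I(U;Y|J,\Sigma)=\frac1m\sum_j\mathrm E\,I(\Lambda_j).
$$

Finally, $\rho(X|U,\Sigma)$ is the left side of (15). These three quantities are means of bounded functions of $\Lambda$. By Carathéodory's theorem, a finitely supported law of $\Lambda$ preserves all three. Now (14), (15) and (17) show that

$$
\kappa\big(\alpha,\alpha-\sqrt{|\mathcal X|/m}\big)\le\ell.
$$

Letting $m\to\infty$ gives $\kappa(\alpha)\le\ell$. ∎

## V. Binary Alphabets With Hamming Distortion

Let $X$ be binary and let $d$ be Hamming distortion. Let $Y$ be the output of a binary symmetric channel with crossover probability $p_1<1/2$. Suppose each content bit leaks independently with probability $\lambda\in[0,1)$, so that $Z=X$ with probability $\lambda$ and $Z$ is an erasure otherwise. Let $T$ be constant, and write $p_1*r=p_1(1-r)+(1-p_1)r$.

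**Proposition 5.1.** Let $0\le\alpha\le(1-\lambda)/2$ and put $e=2\alpha/(1-\lambda)$. Then

$$
C(\alpha)=(1-e)\big(1-h(p_1)\big)+e\,s_\lambda,\qquad
s_\lambda=\max_{0\le r\le1/2}\Big\{1-h(p_1*r)-\lambda\big(1-h(r)\big)\Big\}. \tag{18}
$$

The best memoryless rate, $\max\{I(U;Y):\rho(X|U,Z)\ge\alpha\}$, is the first term of (18). Moreover, $s_\lambda>0$ if and only if $\lambda<(1-2p_1)^2$. For $\lambda=0$,

$$
C_k(\alpha)=1-h(p_1)-\frac{2\alpha}k+o(1/k). \tag{19}
$$

*Proof.* Put $\psi(r)=1-h(p_1*r)+\lambda h(r)$ and $\sigma=1-2p_1$. The function $\psi$ is symmetric about $1/2$, and $\psi''(r)$ has the sign of

$$
\sigma^2-\lambda-\sigma^2(1-\lambda)(1-2r)^2.
$$

So $1/2$ maximizes $\psi$ exactly when $\lambda\ge\sigma^2$. Since $s_\lambda=\max\psi-\psi(1/2)$, this proves the criterion for $s_\lambda>0$.

For some $r_0\in[0,1/2]$, the function $\psi$ is concave on $[0,r_0]$ and convex on $[r_0,1/2]$. It is nonincreasing on the second interval because $\psi'(1/2)=0$, so it has a maximizer $r^*\le r_0$. Replacing $\psi$ by the constant $\psi(r^*)$ on $[r^*,1-r^*]$ gives a concave majorant $\bar\psi$.

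The function $\chi=\bar\psi-\lambda h$ equals $1-h(p_1*r)$ on $[0,r^*]$ and $\psi(r^*)-\lambda h(r)$ on $[r^*,1/2]$. Both pieces are convex, and their derivatives agree at $r^*$ if $0<r^*<1/2$. Thus $\chi$ is convex on $[0,1/2]$, with $\chi(0)=1-h(p_1)\ge s_\lambda=\chi(1/2)$.

Take any $p(u,v,x)$ with $\alpha_p\ge\alpha$. Let $r_{UV}=\Pr(X=1|U,V)$, $r_U=\Pr(X=1|U)$ and $e'=2\,\mathrm E\min\{r_U,1-r_U\}$. Then $\alpha_p=(1-\lambda)e'/2$, so $e'\ge e$. Using $H(Y)\le1$ and $I(V;Z|U)=\lambda I(V;X|U)$, we obtain

$$
R_p\le\mathrm E\psi(r_{UV})-\lambda\mathrm Eh(r_U)\le\mathrm E\chi(r_U)\le(1-e')\chi(0)+e'\chi(1/2).
$$

This is at most (18). Equality holds when $X$ is uniform, $U$ is $X$ erased with probability $e$, and $V$ is $X$ flipped independently with probability $r^*$. The same chord bound, applied to the convex function $1-h(p_1*r)$, gives the memoryless rate, and the same $U$ attains it.

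For $\lambda=0$ we have $C(\alpha)=1-h(p_1)$. The second condition in (12) then forces $H(Y|U,J,\Sigma)=h(p_1)$, so $X$ is a function of $(U,J,\Sigma)$. Since $h(r)\ge2\min\{r,1-r\}$,

$$
2a\le2\rho(X|U,\Sigma)\le H(X|U,\Sigma)\le H(J|\Sigma).
$$

Conversely, let $\Sigma$ be Bernoulli($2\alpha$). Let $J$ be a fair bit if $\Sigma=1$ and zero otherwise, and let $X=U\oplus J$ with $U$ an independent fair bit. These variables satisfy (12) and have $H(J|\Sigma)=2\alpha$. Hence $\kappa(\alpha)=2\alpha$, and Theorem 4.1 gives (19). ∎

The binary formula $1-h(p_1*\alpha)$ of [2] assumes a binary symmetric perturbation. For $p_1=0.1$, $\alpha=0.25$ and $\lambda=0$, it gives about $0.119$ bits per letter. The best memoryless hash gives about $0.266$, and the capacity is about $0.531$. The gain survives substantial leakage. With $p_1=0.1$, $\lambda=0.2$ and the largest possible security level $\alpha=0.4$, the memoryless rate is zero, while $r=0$ in (18) shows that the capacity exceeds $0.33$.

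## VI. Conclusions

For finite memoryless channels, we determined the capacity of content identification under a distortion-based security constraint with no structural assumption on the codebooks. The result allows side information at the attacker and, for i.i.d. content, a limit on the hash length. Hashing i.i.d. items separately is optimal, but hashing letters separately is in general not. Without side information, the cost of a finite hash block length is determined to first order in $1/k$. Our direct theorem protects against lists of some positive exponential rate. The capacity at a prescribed positive list rate is not determined here.

## Appendix A: Proof of Proposition 3.1

Write

$$
\begin{aligned}
R_p&=H(Y)-H(O|U)-\big[H(Y|U,V)-H(O|U,V)\big],\\
B_p&=H(X)-H(O|U)-\big[H(X|U,V)-H(O|U,V)\big].
\end{aligned}
$$

For fixed $u$, the p.m.f. $p_{X|u}$ and the two brackets are averages over $v$ of functions of $p_{X|u,v}$. These are $|\mathcal X|+1$ real quantities. By Carathéodory's theorem they can be preserved with $|\mathcal X|+2$ values of $v$, whose labels can be reused for different $u$. This also preserves $H(O|U=u)$ and the risk given $U=u$.

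Next, $p_X$, $H(Y)-R_p$, $H(X)-B_p$ and $\alpha_p$ are $|\mathcal X|+2$ real averages over $u$. They can be preserved with $|\mathcal X|+3$ values of $u$. The set in question is thus a continuous image of a fixed probability simplex, and so it is compact. ∎

## Appendix B: Finiteness of $\kappa(\alpha)$

Let $P$ attain the maximum in Corollary 3.1(a). Restrict the alphabet to the support of $P$, and take an integer $N\ge2/\min_xP(x)$.

Every p.m.f. $P'$ can be rounded to a random $N$-type that has mean $P'$ and differs from it by at most $1/N$ in each coordinate. To do so, divide $[0,1)$ into intervals of lengths $P'(x)$ and count the points of a uniformly shifted grid of spacing $1/N$ in each.

Put $e_0=0$. For $l=1,\dots,L$, round $P-2e_{l-1}$ in this way to

$$
\nu_l=P-2e_{l-1}+e_l.
$$

The vector being rounded is a p.m.f. by the choice of $N$, and $\mathrm E\nu_l=P$. Let $U$ be an $L\times N$ array whose $l$th row is a uniformly random word of type $\nu_l$. Independently, choose a cell $J=(l,j)$ with probability proportional to $2^{-l}$, and let $X$ be the entry in that cell.

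Given $J$, the letter $X$ has law $P$ and is a function of $U$. So $I(U;Y|J)=I(P)=C(\alpha)$. Given $U$, its law is

$$
\frac{\sum_{l=1}^L2^{-l}\nu_l}{1-2^{-L}}=P+\frac{e_L}{2^L-1}.
$$

Hence (12) holds, with constant $\Sigma$, for any given $a<\alpha$ once $L$ is large. The row index is a positive integer with mean at most 2, so its entropy is at most 2. Therefore $\kappa(\alpha)\le2+\log N$. ∎
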